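# Ballot Length and Round-by-Round Counts in Instant Runoff Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

The result of an instant runoff voting (IRV) election is usually reported as a *count*: the tally of each remaining candidate in each round. We ask how long ballots must be in order to produce a given count. We show that every count with $n$ voters is produced by some profile whose ballots rank at most $e\ln n-\frac32\ln\ln n+O(1)$ candidates. When the number of candidates is unrestricted, this bound is tight up to the additive constant. The same expression gives the largest $h$ for which a count alone can prove that truncating the ballots to length $h$ would have changed the winner. Our matching construction uses full ballots, and its count has no ties for last place. Finally, we consider elections with at most $k$ candidates and any number of voters. For fixed $z$, the largest fraction of ballots that a count can force to be longer than $\ln k+z\sqrt{\ln k}$ tends to the Gaussian tail $1-\Phi(z)$ as $k\to\infty$.

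## Introduction

In instant runoff voting (IRV), voters rank candidates, and the candidate in last place is repeatedly eliminated, with each of their ballots passing to its next surviving choice. A jurisdiction that adopts IRV must decide how many candidates a voter may rank. This number is the *ballot length*, and it varies from place to place. Tomlinson, Ugander, and Kleinberg (2023) proved that the choice can matter a great deal: with $k$ candidates and fixed preferences, as many as $k-1$ candidates can win at different ballot lengths.

Their main construction has a curious feature. Its ballots are long, but none is transferred more than once, because the intermediate positions hold candidates who have already been eliminated. Ballots of length two could have produced exactly the same tallies in every round. Someone who reads only those tallies would see no evidence that any voter used a third position.

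This is the position of most observers of an election. The table of round-by-round tallies, which we call the *count*, is the standard report of an IRV result, while individual ballots are not always released. How much ballot length can be seen in a count? Are there counts that only very long ballots can produce? Can a count prove that a shorter ballot would have elected someone else?

Two simple calculations suggest different answers. The average ballot is transferred fewer than $\ln k$ times (Conitzer and Sandholm 2005). On the other hand, if each eliminated candidate passes all their votes to a single candidate of equal strength, then tallies double at each step, and a count with $n$ voters can force length $\log_2 n$. Neither calculation bounds the length needed for a general count, since an individual ballot can be transferred on the order of $\sqrt n$ times.

**Overview of Results.** Define the *depth* of a count to be the smallest ballot length with which some profile produces it. We show that the largest depth of a count with $n$ voters and any number of candidates is
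$$e\ln n-\tfrac32\ln\ln n+O(1).$$
Equivalently, the smallest electorate with a count that length-$h$ ballots cannot produce has $\Theta\big(h^{3/(2e)}e^{h/e}\big)$ voters. We prove the lower bound on voters by analyzing a greedy procedure that rebuilds ballots from the count (Theorem 1). We then give a matching construction with full ballots and no ties for last place (Theorem 2).

The construction has a stronger property: in *every* profile consistent with its count, truncation to length $h$ defeats the winner. Thus the expression above is also the largest ballot length whose effect on the winner can be proved from a count alone (Corollary 1).

If a small fraction of ballots may be long, the number of voters no longer matters. With at most $k$ candidates, the worst-case fraction of ballots that must exceed length $h$ falls from nearly one to nearly zero around $h=\ln k$. It follows a Gaussian curve in a window of width $\sqrt{\ln k}$ (Theorem 3).

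The short ballots in our upper bounds need not agree with the voters' actual preferences. The bounds limit what a count can reveal about ballot length. They do not say that truncation is harmless.

## Related work

The effect of forced truncation on the IRV winner has been studied in simulations and election data (Ayadi et al. 2019; Kilgour, Grégoire, and Foley 2020; Dickerson, Martin, and McCune 2024), and in the worst case by Tomlinson, Ugander, and Kleinberg (2023). These works start from the ballots. We start from the count and range over all profiles that produce it. To our knowledge, the depth of a count has not been studied before.

The closest quantitative results concern communication. Conitzer and Sandholm (2005) bound the total number of transfers by a harmonic sum, and de Panafieu, Durand, and Lang (2026) prove that the resulting protocol is asymptotically optimal. We borrow the term *signature* from the latter paper. These results concern totals over voters, whereas depth is a maximum.

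A count is also a flow in an acyclic network, and depth asks for a decomposition into short paths. Pieńkosz and Kołtyś (2015) prove that minimizing the longest path is strongly NP-hard for general integral flows, and they give approximation algorithms. Our contribution is the extremal value for the flows that IRV can generate.

The expression $e\ln n-\frac32\ln\ln n+O(1)$ is also the expected height of a random recursive tree (Addario-Berry and Ford 2013), whose leading term is due to Devroye (1987). Logarithmic corrections of this kind go back to Bramson (1978), and Brunet and Derrida (2015) derive one for a lattice equation that resembles our recursion. Our problem is deterministic and we do not use these theorems, but we borrow their practice of counting paths that stay above a line. The formula for $p_j$ below is a classical Abel polynomial identity (see Daniels 1945). The device of prepending steps to a path, used in Lemma 2(b), appears in Lemma 4.4 of Addario-Berry and Ford (2013).

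## Preliminaries

An election has $k\ge2$ candidates and $n$ voters. A *ballot* is a nonempty ordered list of distinct candidates, and it is *full* if it lists all of them. A *profile* is a collection of $n$ ballots. *Truncating* a profile to length $h$ keeps the first $h$ entries of each ballot.

IRV runs for $k-1$ rounds. In each round, a ballot counts for its first remaining candidate, or is *exhausted* if it has none. A candidate with the smallest tally is then eliminated, with ties broken arbitrarily. We label the candidates $1,\dots,k$ in elimination order, so $k$ is the winner.

The *count* consists of this order and the tallies $s_c(i)$ of the candidates $c\ge i$ in each round $i\le k-1$. A profile *produces* a count if some run of IRV on the profile gives that count. The count determines the number of ballots transferred from $i$ to $c$, namely
$$f_{ic}=s_c(i+1)-s_c(i)\qquad(i\le k-2,\ c>i).$$
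Let $T_c$ be the last recorded tally of $c$, so $T_c=s_c(c)$ for $c<k$ and $T_k=s_k(k-1)$. Tallies never decrease and an eliminated candidate is in last place. Therefore
$$s_c(i)\ge T_i\quad(c\ge i),\qquad T_1\le\dots\le T_k,\qquad T_c\le\frac{n}{k-c+1}.\tag{1}$$

The *depth* of a count is the least $h$ such that some profile with all ballots of length at most $h$ produces it. The *signature* of a ballot is the list of candidates it counts for during the run. Replacing each ballot by its signature preserves the count, so the depth is at most the length of the longest signature.

The depth can be much smaller. Give each candidate $i$ exactly $2i$ ballots listing only $i$, and add one ballot $(1,2,\dots,k)$. That ballot has a signature of length $k-1=\Theta(\sqrt n)$. Yet we get the same count if we shorten it to $(1,2)$ and, for each $2\le i\le k-2$, extend one ballot $(i)$ to $(i,i+1)$.

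We write $x^+=\max(x,0)$. The notation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

## Worst-case analysis of depth

We first show that a deep count needs many voters.

**Theorem 1.** *Let $h\ge1$. If a count has depth greater than $h$ and its smallest positive first-round tally is $T_{\min}$, then its number of voters satisfies*
$$n\gtrsim T_{\min}\,h^{3/(2e)}e^{h/e}.$$

The proof runs the count backward and writes ballots from the bottom up. We describe this procedure and record some estimates before giving the proof.

### Reconstructing ballots from a count

Start with $n$ blank ballots. Write $k$ on $T_k$ of them and $k-1$ on $T_{k-1}$ others. The *pile* of $c$ is the set of ballots currently headed by $c$. For $i=k-2,\dots,1$, perform the following step.

> **Step $i$.** Take $f_{ic}$ ballots from the pile of each $c>i$, along with $T_i-\sum_c f_{ic}$ blank ballots. Write $i$ at the head of all of them.

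After step $i$, the pile of each $c\ge i$ has size $s_c(i)$. The number of blank ballots is then $n-\sum_{c\ge i}s_c(i)\ge0$, so the procedure never runs short and ends with no blanks. Deleting candidates $1,\dots,i-1$ from the finished ballots undoes their steps. Hence the finished profile produces the count, whichever ballots we take.

The *greedy reconstruction* always takes the shortest ballots in a pile. Among the $T_c$ ballots on which it writes $c$, let $A_j(c)$ be the number that have length greater than $j$ just after $c$ is written. For $\tau>0$ and $j\ge 0$, set
$$U_j(\tau)=\sum_{c:\,T_c\ge\tau}A_j(c).$$

**Lemma 1.** *For $\tau\le n$ we have $U_0(\tau)\le n(1+\ln(n/\tau))$. For all $j\ge0$ and $\tau>0$,*
$$U_{j+1}(\tau)\le\sum_c\big(A_j(c)-\tau\big)^+.$$

*Proof.* We have $A_0(c)=T_c$. By (1), $U_0(\tau)\le\sum_{1\le r\le n/\tau}n/r$, which gives the first claim.

For the second, consider a ballot counted by $A_{j+1}(i)$, where $T_i\ge\tau$. It had length greater than $j$ when step $i$ took it from some pile. Fix a candidate $c$. Once formed, the pile of $c$ only loses ballots, and ballots do not change while they remain in it.

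Consider the last step $i$ performed that has $T_i\ge\tau$ and takes a ballot of length greater than $j$ from this pile, if there is one. That step leaves $s_c(i)\ge T_i\ge\tau$ ballots behind. By the greedy rule, all of them have length greater than $j$. So the steps with $T_i\ge\tau$ take at most $(A_j(c)-\tau)^+$ such ballots from this pile in total. Summing over $c$ proves the claim. ∎

### Estimates for paths above a line

The lower bound and the construction use the same estimates. Define
$$\beta_j=\frac je+\frac{3}{2e}\ln\Big(1+\frac j{10}\Big).$$
This is a concave function of $j\ge 0$, with $\beta_0=0$ and slope in $[1/e,1/2]$. For $h\ge1$ we have $e^{\beta_h}\asymp h^{3/(2e)}e^{h/e}$.

Fix $h\ge1$ and put $a=\beta_h/h\in[1/e,1/2]$. Concavity gives
$$\beta_j\ge aj\quad(0\le j\le h),\qquad \beta_{h+1}\le a(h+1).\tag{2}$$
For $j,m\ge1$ and $x,d\ge0$, define the volumes
$$p_j(x)=\operatorname{Vol}\{t_1\le\dots\le t_j\le x:\ t_i\ge ai\text{ for all }i\},$$
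$$G_m(d)=\operatorname{Vol}\{d\le t_1\le\dots\le t_m\le am+1:\ t_i\ge ai\text{ for all }i\}.$$
Set $p_0=1$ and $G_0(d)=\mathbf 1[d\le1]$. Each $G_m$ is nonincreasing, and $G_m(0)=p_m(am+1)$. Integrating over the last or first coordinate gives
$$p_j(x)=\int_{aj}^{\max(x,aj)}p_{j-1}(t)\,dt,\qquad G_{m+1}(d)=\int_{\max(d,a)}^\infty G_m(t-a)\,dt.\tag{3}$$
Finally, let $g_j=(ea)^j(j+1)^{-3/2}$.

**Lemma 2.** *The following hold for integers $j,m\ge0$ and real $d\ge0$, with constants independent of $h$.*

*(a) $p_j(aj+d)\lesssim g_j(1+d)e^{d/a}$, and $p_j(aj+1)\asymp g_j$.*

*(b) $G_m(d)\lesssim g_m e^{-0.9d/a}$.*

*(c) If $d>1$, then $G_m(d)\lesssim(ea)^m\exp\big(-\frac da-\frac{(d-1)^2}{m+1}\big)$.*

*(d) If $j+m=h$ and $\mu=\min(j,m)+1$, then*
$$\mu^{-3/2}\lesssim g_j\le1,\qquad g_jg_m\lesssim\mu^{-3/2},\qquad g_j(ea)^m\le(m+1)^{3/2}.$$

*Proof.* (a) The case $j=0$ is immediate. For $j\ge1$ and $x\ge aj$, induction using (3) gives $p_j(x)=(x-aj)x^{j-1}/j!$. By Stirling's formula,
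$$p_j(aj+d)\asymp g_j\,d\,\Big(1+\frac d{aj}\Big)^{j-1},\tag{4}$$
which implies both claims.

(b) For $d\le1$, use $G_m(d)\le G_m(0)\asymp g_m$. For $d>1$, let $q=\lceil30d\rceil$. Take a sequence counted by $p_q(aq+d)$ and append a sequence counted by $G_m(d)$, shifted up by $aq$. This shows that
$$p_q(aq+d)\,G_m(d)\le p_{q+m}\big(a(q+m)+1\big)\lesssim(ea)^qg_m.$$
Since $\ln(1+v)\ge v(1-v/2)$ and $d/(aq)\le e/30$,
$$(q-1)\ln\Big(1+\frac d{aq}\Big)\ge\frac{29}{30}\Big(1-\frac e{60}\Big)\frac da\ge0.92\,\frac da.$$
By (4), it follows that $G_m(d)\lesssim g_m(q+1)^{3/2}e^{-0.92d/a}\lesssim g_me^{-0.9d/a}$.

(c) The case $m=0$ is immediate. Otherwise, put $v=(d-1)/(am)$ and drop the constraints $t_i\ge ai$. Then
$$G_m(d)\le\frac{(am)^m\big((1-v)^+\big)^m}{m!}\le(ea)^me^{-mv-mv^2/2}.$$
The claim follows because $1/e\le a\le1/2$.

(d) Write $ea=1+v$, where $v=\frac3{2h}\ln(1+h/10)$. For $j\le h$, concavity gives $(ea)^j\le e^{jv}\le(1+j/10)^{3/2}$, so $g_j\le1$. Also $(ea)^h\ge e^{hv-hv^2/2}$ and $hv^2$ is bounded, so $g_h\asymp1$.

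Now $g_j\ge(j+1)^{-3/2}$ and $g_j\ge g_h(ea)^{-m}\gtrsim(m+1)^{-3/2}$, which proves the first claim. The other two follow from
$$g_jg_m=g_h\Big(\frac{h+1}{(j+1)(m+1)}\Big)^{3/2},\qquad g_j(ea)^m=g_h\Big(\frac{h+1}{j+1}\Big)^{3/2}.\qquad∎$$

### The lower bound on voters

Lemma 1 says two things. Long ballots arise from shorter ones at a limited rate, and a small enough set of long ballots never has to grow. The first fact accounts for the term $e\ln n$. The second is needed to obtain the coefficient $3/2$.

*Proof of Theorem 1.* Let $C\ge1$ be an absolute constant to be chosen. For real $x$, put $\tau=ne^{C-x}$ and $M_j(x)=U_j(\tau)/\tau$. Every $M_j$ vanishes for $x<C$, and Lemma 1 gives $M_0(x)\le(1+x)e^x$ for $x\ge C$.

If $T_c\ge\tau$, then $A_j(c)\le T_c$ implies $(A_j(c)-\tau)^+\le A_j(c)(1-\tau/T_c)$. If $T_c<\tau$, then $(A_j(c)-\tau)^+=0$. Lemma 1 therefore gives
$$M_{j+1}(x)\le\sum_{c:\,T_c\ge\tau}A_j(c)\Big(\frac1\tau-\frac1{T_c}\Big)=\int_\tau^\infty\frac{U_j(\sigma)}{\sigma^2}\,d\sigma=\int_{-\infty}^xM_j(t)\,dt.\tag{5}$$
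If $M_j(x)\le1$, then $A_j(c)\le\tau$ for every $c$, so $U_{j+1}(\tau)=0$. Since $U_{j+1}$ is nonincreasing,
$$M_j(x)\le1\quad\Longrightarrow\quad M_{j+1}=0\text{ on }(-\infty,x].\tag{6}$$

We prove by induction that $M_j=0$ on $(-\infty,\beta_j]$ for all $j$.

*Base cases* ($j=0,1$). These hold because $\beta_0,\beta_1<1\le C$.

*Inductive case.* Suppose the claim holds for all $j\le h$, where $h\ge1$, and let $a=\beta_h/h$. By (2), $M_j$ vanishes on $(-\infty,aj]$ for each $j\le h$, and $\beta_{h+1}\le a(h-1)+1$. Applying (5) a total of $h$ times, and then Lemma 2(b) and (d), gives
$$M_h(\beta_{h+1})\le\int_C^\infty M_0(t)\,G_{h-1}(t)\,dt\lesssim\int_C^\infty(1+t)e^{t-1.8t}\,dt.$$
The implied constant does not depend on $C$, on $h$, or on the count. Choose $C$ large enough that the resulting bound is at most $1$. Then (6) completes the induction.

Now suppose the depth exceeds $h$. The greedy reconstruction must write a ballot of length greater than $h$. Its first candidate $c$ satisfies $A_h(c)\ge1$ and $T_c\ge s_c(1)\ge T_{\min}$. Thus $M_h\big(C+\ln(n/T_{\min})\big)>0$, which forces $n>e^{-C}T_{\min}e^{\beta_h}$. ∎

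### A matching construction

We now show that this number of voters is enough, and that the long ballots can be made to decide the election.

**Theorem 2.** *There is an absolute constant $C'$ such that, for every $h\ge1$ and every $n\ge C'h^{3/(2e)}e^{h/e}$, some profile of $n$ full ballots has a count with the following properties.*

1. *No round has a tie for last place.*
2. *The depth is greater than $h$.*
3. *If any profile producing the count is truncated to any length at most $h$, then the winner of the count loses, however ties are broken.*

We will arrange candidates in levels, with each candidate at level $j$ transferring all their votes to level $j-1$. Any ballot that reaches level $h$ must then be long. Viewed backward, we form each pile by taking ballots from the larger piles one level below.

A *schedule* is a finite set of candidates, each with a level in $\{0,\dots,h\}$ and a time $t_c\ge0$. Candidates at level $0$ have time $0$. Writing $N_j(x)$ for the number of candidates at level $j$ with time at most $x$, we require
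$$N_j(x)\le\int_0^xN_{j-1}(t)\,dt\qquad(1\le j\le h,\ x\ge0).\tag{7}$$
The next lemma turns a schedule into ballots, with last tallies roughly proportional to $e^{-t_c}$.

**Lemma 3.** *Fix a schedule and numbers $Z_{-1}>Z_0>\dots>Z_h>0$. Suppose there are distinct integers $T_c$ such that*
$$Z_je^{-t_c}\le T_c\le Z_{j-1}e^{-t_c}-1\qquad\text{for each $c$ at level }j.\tag{8}$$
*Let $n_0$ be the sum of $T_c$ over level $0$. Then there are $n_0$ ballots with the following properties when candidates are removed in increasing order of $T_c$. Each $c$ has exactly $T_c$ votes when removed, strictly fewer than every other remaining candidate. If $c$ has level $j\ge1$, all these votes pass to level $j-1$. If $c$ has level $0$, it is the last entry on all these ballots.*

*Proof.* For $j\ge1$, condition (7) and integration by parts give
$$\begin{aligned}\sum_{c\text{ at level }j,\ t_c\le x}e^{-t_c}&=e^{-x}N_j(x)+\int_0^xe^{-t}N_j(t)\,dt\\&\le\int_0^xe^{-t}N_{j-1}(t)\,dt=\sum_{b\text{ at level }j-1}\big(e^{-t_b}-e^{-x}\big)^+.\end{aligned}\tag{9}$$

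Process the candidates in decreasing order of $T_c$. If $c$ has level $0$, create a pile of $T_c$ new ballots $(c)$. If $c$ has level $j\ge1$, take $T_c$ ballots from the existing piles at level $j-1$, leaving at least $T_c+1$ in each, and write $c$ at their heads.

Because the $T_c$ are distinct integers, induction shows that every existing pile has at least $T_c+1$ ballots just before $c$ is processed. Only level $j$ draws from level $j-1$. So the step is possible provided that
$$\sum_{c'\text{ at level }j,\ T_{c'}\ge T_c}T_{c'}\le\sum_{b\text{ at level }j-1}(T_b-T_c-1)^+.\tag{10}$$
Let $x$ be the largest time of a candidate on the left. By (8), $T_c+1\le Z_{j-1}e^{-x}$. By (8) and (9), the left side of (10) is at most
$$\sum_{b\text{ at level }j-1}\big(Z_{j-1}e^{-t_b}-Z_{j-1}e^{-x}\big)^+,$$
which is at most the right side because $Z_{j-1}e^{-t_b}\le T_b$.

Removing candidates in increasing order of $T_c$ undoes these steps one at a time, which gives the stated properties. ∎

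We need a schedule that reaches level $h$ by time $\beta_h+O(1)$. It must also have few candidates at the highest levels, so that their small tallies can be made distinct.

**Lemma 4.** *There are absolute constants $K$ and $\Delta$ such that, for every $h\ge1$, some schedule has $K$ candidates at level $0$, at least one candidate at level $h$, and the following property. If $a=\beta_h/h$ and $j+m=h$, then level $j$ has $O(e^{0.14m})$ candidates, all with times at most*
$$u_j=aj+m/20+\Delta.$$

*Proof.* Let $K\ge1$ be an integer and let $\Delta\ge2$. Throughout the proof, $m=h-j$, and the constants in $\lesssim$ do not depend on $K$ or $\Delta$. Set $N_0=K$, and for $j\ge1$ define
$$F_j(x)=\int_{aj}^{\max(x,aj)}N_{j-1}(t)\,dt,\qquad N_j(x)=\big\lfloor F_j(\min(x,u_j))\big\rfloor.$$
The jumps of these functions define a schedule whose level-$j$ times lie in $[aj,u_j]$.

By (3) and induction, $N_j\le F_j\le Kp_j$. Lemma 2(a) and (d) bound the size of level $j$ by
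$$Kp_j(u_j)\lesssim K(1+\Delta+m/20)\,e^{e(\Delta+m/20)}.$$
Since $e/20<0.14$, this is $O(e^{0.14m})$ once $K$ and $\Delta$ are fixed.

It remains to show that level $h$ is nonempty. Define
$$W_j=\sum_{c\text{ at level }j}G_{h-j}(t_c-aj).$$
Then $W_0=Kp_h(ah+1)\gtrsim K$ by Lemma 2(a) and (d), and it suffices to prove $W_h>0$. By (3),
$$W_{j-1}=\int_{aj}^\infty G_m(t-aj)\,N_{j-1}(t)\,dt.\tag{11}$$
In passing from $W_{j-1}$ to $W_j$, we lose the part of this integral beyond $u_j$, and we lose some of the rest by rounding down. We bound the two losses separately.

*Loss beyond $u_j$.* Write $t=aj+s$. Lemma 2(a) and $g_{j-1}\lesssim g_j$ give $N_{j-1}(t)\lesssim Kg_j(1+s)e^{s/a}$. By Lemma 2(c) and (d), the loss is
$$\lesssim K(m+1)^{3/2}\int_{\Delta+m/20}^\infty(1+s)\,e^{-(s-1)^2/(m+1)}\,ds.$$
In this range $s-1\ge(m+1)/20$, so the integrand is $\lesssim e^{-s/40}$. Summing over $m$, the total of these losses is $\lesssim Ke^{-\Delta/40}$.

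*Loss from rounding.* Let $Y=F_j(u_j)$. For $0<y\le Y$, let $d(y)$ be the least $d\ge 0$ with $F_j(aj+d)=y$, and put $\psi(y)=G_m(d(y))$. The part of (11) up to $u_j$ equals $\int_0^Y\psi(y)\,dy$, while $W_j=\sum_{i=1}^{\lfloor Y\rfloor}\psi(i)$. Since $\psi$ is nonincreasing, the loss is at most $\int_0^{\min(1,Y)}\psi(y)\,dy$.

By Lemma 2(a),
$$y\le Kp_j(aj+d(y))\lesssim Kg_j\,e^{9d(y)/(8a)}.$$
Lemma 2(b) then gives $\psi(y)\lesssim g_m(Kg_j/y)^{0.8}$. The function $y^{-0.8}$ is integrable on $(0,1)$. By Lemma 2(d), the loss is therefore
$$\lesssim K^{0.8}(g_jg_m)\,g_j^{-0.2}\lesssim K^{0.8}\big(\min(j,m)+1\big)^{-1.2}.$$
Summing over $j$, the total of these losses is $\lesssim K^{0.8}$.

Hence there are absolute constants $C_1,C_2>0$ such that
$$W_h\ge C_1K-C_2\big(Ke^{-\Delta/40}+K^{0.8}\big).$$
This is positive when $K$ and $\Delta$ are large enough. ∎

*Proof of Theorem 2.* Take the schedule from Lemma 4. For a constant $B$ to be chosen, set
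$$Z_j=Be^{\beta_h}\big(1-e^{-(h-j+1)/10}\big)\qquad(-1\le j\le h).$$
If $c$ has level $j=h-m$, then $t_c\le u_j$ and $\beta_h=ah$ give
$$(Z_{j-1}-Z_j)e^{-t_c}\gtrsim Be^{am-m/20-m/10}\ge Be^{0.2m}.$$
Levels $j,\dots,h$ together have $O(e^{0.14m})$ candidates. So for a large enough absolute constant $B$, we can choose distinct integers $T_c\ge3$ satisfying (8), working from level $h$ down to level $0$. Lemma 3 now supplies $n_0\le KBe^{\beta_h}$ ballots. Choose $C'$ so that the hypothesis implies $n\ge4n_0+1$.

Add two candidates $w$ and $w'$, and append $w$ to each of the $n_0$ ballots. Add $\lfloor n/2\rfloor+1-n_0$ ballots $(w)$ and $\lceil n/2\rceil-1$ ballots $(w')$, for a total of $n$. Extend all ballots to full ballots arbitrarily.

Both new candidates start with more than $n_0$ votes. The scheduled candidates are therefore eliminated first, in increasing order of $T_c$ and without ties for last place. Each level $j\ge1$ transfers all its votes to level $j-1$, and level $0$ transfers all its votes to $w$. In the last round, $w$ defeats $w'$ by $\lfloor n/2\rfloor+1$ votes to $\lceil n/2\rceil-1$. This proves the first property.

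Now take any profile that produces this count. It has the same transfers $f_{ic}$. A candidate at level $h$ holds at least three ballots when eliminated, and each of them counts for candidates at levels $h,h-1,\dots,0$ before reaching $w$. These ballots list at least $h+1$ candidates above $w$, which proves the second property.

After truncation to any length at most $h$, these ballots no longer list $w$. None of them ranks $w'$ first. While $w'$ remains, $w$ therefore has at most
$$n-\big(\lceil n/2\rceil-1\big)-3<\lceil n/2\rceil-1$$
votes, which is fewer than $w'$ has. Thus $w'$ cannot be eliminated before $w$, and $w$ loses. ∎

### Certifying that ballot length matters

Say that a count *certifies* length $h$ if, for every profile producing it, the winner of the count loses after truncation to length $h$, however ties are broken. Among counts with $n$ voters and any number of candidates, let $D(n)$ be the largest depth and $H(n)$ the largest certified length (zero if there is none).

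**Corollary 1.** *As $n\to\infty$, both $D(n)$ and $H(n)$ equal $e\ln n-\frac32\ln\ln n+O(1)$.*

*Proof.* A count of depth at most $h$ is produced by a profile that truncation to length $h$ leaves unchanged, so it cannot certify $h$. Hence $H(n)<D(n)$.

Theorem 1 gives $\beta_{D(n)-1}\le\ln n+O(1)$. Theorem 2 gives $H(n)\ge h$ whenever $\ln n-\beta_h$ exceeds a suitable constant. The function $\beta$ has slope in $[1/e,1/2]$, and its value at $e\ln n-\frac32\ln\ln n$ is $\ln n+O(1)$. Both claims follow. ∎

The estimate for $H(n)$ also holds if the observer knows that all ballots were full. In that case no ballot is exhausted, so every reconstructed ballot ends with one of the last two candidates. It can then be extended to a full ballot without affecting the count. The profile in Theorem 2 is already full.

### Restrictions on the number of candidates

Depth can be determined by a handful of ballots. We now ask how *many* long ballots a count can require. For a given count, consider the smallest possible fraction of ballots longer than $h$ in a profile producing it. Let $\rho(k,h)$ be the supremum of this fraction over all counts with at most $k$ candidates and any number of voters. Write $\Phi$ for the standard normal distribution function.

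**Theorem 3.** *Fix $z\in\mathbb R$. If $k\to\infty$ and $h=\ln k+(z+o(1))\sqrt{\ln k}$ is an integer, then $\rho(k,h)\to1-\Phi(z)$.*

*Proof.* Let $P_x$ denote a Poisson random variable with mean $x$.

*Upper bound.* Run the reconstruction, but take a uniformly random subset of the required size from each pile. Follow one ballot, and let $c_0,c_1,\dots$ be the candidates written on it, in order of writing. Put $X_r=\ln(n/T_{c_r})$, with $X_r=\infty$ if $c_r$ does not exist. By (1), $0\le X_0\le X_1\le\cdots$.

Condition on everything up to the writing of $c_r=c$. Fix $y\ge0$ and let $\tau=T_ce^{-y}$. After all steps $i$ with $T_i\ge\tau$, the pile of $c$ has a size determined by the count, and this size is at least $\tau$ by (1). By symmetry, our ballot is still in that pile with probability at least $\tau/T_c$. Thus
$$\Pr[X_{r+1}-X_r>y\mid\text{past}]\ge e^{-y}.$$
So $X_h$ stochastically dominates a sum of $h$ independent exponential variables of mean $1$, and
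$$\Pr[X_h\le x]\le\Pr[P_x\ge h].\tag{12}$$

A ballot longer than $h$ either has $X_h\le x$ or lists a candidate $c$ with $T_c<ne^{-x}$. At most $kne^{-x}$ ballots are of the second kind. Taking expectations gives, for every $x\ge0$,
$$\rho(k,h)\le\Pr[P_x\ge h]+ke^{-x}.$$
With $x=\ln k+\ln\ln k$, the right side tends to $1-\Phi(z)$ by the central limit theorem.

*Lower bound.* Now let $K=\lceil\ln^2k\rceil$ and $x=\ln(k/K)$. Define a schedule by $N_0=K$ and
$$N_j(t)=\Big\lfloor\int_0^{\min(t,x)}N_{j-1}(s)\,ds\Big\rfloor\qquad(1\le j\le h).$$
By induction, for $t\le x$,
$$K\frac{t^j}{j!}-\sum_{i<j}\frac{t^i}{i!}\le N_j(t)\le K\frac{t^j}{j!}.$$
The schedule therefore has at most $Ke^x=k$ candidates, and
$$\sum_{c\text{ at level }h}e^{-t_c}\ge\int_0^xe^{-t}N_h(t)\,dt\ge K\Pr[P_x>h]-x.$$

Set $Z_j=B(1+(h-j)/h^2)$, with $B$ large enough that distinct integers satisfying (8) exist. Lemma 3 gives a profile with $n_0\le KZ_{-1}$ voters. By (8), the $K\ge2$ candidates at level $0$ have the largest values of $T_c$, so the count records every transfer out of a higher level.

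In any profile producing this count, a ballot visits at most one candidate at level $h$, and a ballot that does so has length greater than $h$. The fraction of such ballots is
$$\frac1{n_0}\sum_{c\text{ at level }h}T_c\ge\frac{Z_h}{Z_{-1}}\Big(\Pr[P_x>h]-\frac xK\Big).$$
Since $x=\ln k-O(\ln\ln k)$, this also tends to $1-\Phi(z)$. ∎

The random reconstruction also gives a version of the depth bound with no unspecified constant.

**Corollary 2.** *Every count with $n\ge2$ voters has depth at most $\lfloor e\ln n\rfloor+1$.*

*Proof.* Let $h=\lfloor e\ln n\rfloor+1$. A ballot longer than $h$ has $X_h\le\ln n$. By (12) and the Chernoff bound, the expected number of such ballots is at most
$$n\Pr[P_{\ln n}\ge h]\le\Big(\frac{e\ln n}{h}\Big)^h<1.$$
So some outcome of the reconstruction has none. ∎

## Discussion

Ballot length can affect an election well beyond the point where its effect can be read from the count. In the construction of Tomlinson, Ugander, and Kleinberg (2023), the winner keeps changing up to lengths of order $\sqrt n$. By Corollary 1, a count can prove such an effect only up to length $e\ln n-\frac32\ln\ln n+O(1)$. Past that point, every count is consistent with a profile in which truncation changes nothing, and showing otherwise requires more information about the ballots.

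These are worst-case results. The construction in Theorem 2 has a number of candidates that grows with $h$, and its last round is decided by at most two votes. In an election with few candidates, the trivial bound $k-1$ on depth will usually be smaller than our bound in terms of $n$. We have not measured the depth of real counts.

Several questions remain open. We do not know whether the exact depth of a given count can be computed in polynomial time, since hardness for general flows need not carry over to flows satisfying (1). It would also be useful to determine the largest depth as a joint function of $n$ and $k$, and for counts arising from single-peaked profiles. Finally, the multi-winner single transferable vote also moves ballots out of the largest piles, so its counts would need a different analysis.
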